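# The Equivalence of Complex and Real Networks is Unstable under Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan et al. [2022] proved that a complex multi-layer perceptron with split activations has the neural tangent kernel of a real one. We ask whether this equivalence is stable. On real data, we first show that it survives feature learning for any fixed number of steps. We then show that weight decay can destroy it once there are two hidden layers. For $\mathbb C$ReLU, the complex copy of a real network is never a local minimum if its last hidden-to-hidden matrix has rank at least two. For a class of $\mathbb C$tanh and $\mathbb C$Sigmoid networks, training ends with feature Gram matrices whose imaginary part does not vanish with the width. Deep linear complex networks almost surely end with weights of half the rank of the map they learn, rounded up. At width $n$, they leave a stable real solution of rank at least two at time $(\log n)/(2\mu)$ to leading order, with $\mu$ in closed form. Thus the limits of infinite width and infinite time do not commute.

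## 1 Introduction

Complex-valued neural networks are usually trained by real-valued backpropagation, which treats the real and imaginary parts of each weight as separate parameters. They are applied to real data such as images as well as to complex signals [Trabelsi et al., 2018].

Tan et al. [2022] compared them with real networks through the neural tangent kernel (NTK). For split activations, which act separately on real and imaginary parts, the two limiting kernels agree. They concluded that real-valued backpropagation removes what is specific to complex networks at infinite width.

A finite network, however, matches its limit only up to small fluctuations. This raises a question about the equivalence itself: is it stable? If a complex network sees only real data and starts out behaving like a real network, does it stay real?

We show that weight decay can amplify the fluctuations. The reason is visible in the identity
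$$\begin{pmatrix}1&0\\0&1\end{pmatrix}=\Re\begin{pmatrix}1&i\\-i&1\end{pmatrix}.$$
Writing the real matrix as a product of $D$ factors costs a total squared norm of $2D$. The complex matrix has rank one and costs $2^{2/D}D$, which is smaller exactly when $D\ge3$.

**Our contributions.**

- On real data, we extend the equivalence from the kernel regime to the feature-learning regime, at every depth (Theorem 2).
- We prove instability for nonlinear networks. For $\mathbb C$ReLU we give an explicit descent curve (Theorem 3). For $\mathbb C$tanh and $\mathbb C$Sigmoid features followed by two linear maps, we show that training ends at a complex solution (Theorem 4).
- For linear networks with two or more hidden layers, we find the rank of the limit, the induced penalty and the sharp separation time (Theorem 5, Proposition 6 and Theorem 8).

**Organization.** Section 2 fixes notation. Section 3 states the equivalence and Section 4 its instability. Sections 5 and 6 discuss related work and limitations. All proofs are in the appendices.

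## 2 Preliminaries

### 2.1 Complex networks and their real twins

A complex network with $L$ hidden layers of width $n$ has $D=L+1$ weight matrices $\theta=(W_1,\dots,W_D)$. On a real input $x\in\mathbb R^d$ it computes
$$h_0=x,\qquad h_l=\phi_l(W_lh_{l-1})\in\mathbb C^n,\qquad f(x)=\Re(W_Dh_L)\in\mathbb R^k.$$
The split activation $\phi_l$ applies $u\mapsto\sigma_l(\sqrt{2n}\,u)/\sqrt{2n}$ to each of the $2n$ real coordinates. The real and imaginary parts of all weights are initialized independently from $\mathcal N(0,v/(2n))$, with $v>0$ fixed. This is the maximal update parametrization of Yang and Hu [2021], under which features move at infinite width.

**Definition 1 (Real twin)** *The real twin has real weight matrices and width $2n$. Its scalar activations and the initial law of each real parameter are those of the complex network.*

For $L=1$ the two networks are the same model. For $L\ge2$ they differ in the hidden-to-hidden layers.

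### 2.2 Training

We write $\|\cdot\|$ for the Frobenius norm, $\langle A,B\rangle=\Re\operatorname{tr}A^*B$, and $s_1\ge s_2\ge\cdots$ for singular values. Let $X=[x_1,\dots,x_N]$ and $F=[f(x_1),\dots,f(x_N)]$. Both networks minimize
$$\mathcal L(\theta)=\ell(F)+\tfrac\lambda2\|\theta\|^2$$
by gradient descent or gradient flow in their real parameters. "With high probability" (w.h.p.) refers to $n\to\infty$.

Let $H_l=[h_l(x_1),\dots,h_l(x_N)]$ and $K_l=H_l^*H_l$. We measure how complex a layer is by $\Im K_l$. It vanishes exactly when a unitary change of basis makes all the features real.

## 3 Equivalence under feature learning

**Theorem 2** *Let each $\sigma_l'$ be pseudo-Lipschitz, let $\nabla\ell$ be continuous, and let $\lambda\ge0$. After any fixed number of gradient steps of any fixed size, $f(x)$ and all $K_l$ converge almost surely as $n\to\infty$. The limits are deterministic and are the same for the complex network and its twin. In particular, $\Im K_l\to0$.*

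The proof, in Appendix B, shows that the real and imaginary parts of a complex neuron remain independent copies of a neuron of the twin.

## 4 Instability of the equivalence

From now on $L\ge2$ and $\lambda>0$.

### 4.1 Nonlinear networks

Independent pairing of neurons has an exact finite counterpart, in which every pair is used once. Define the linear map $\iota:\mathbb C^m\to\mathbb C^{m^2}$ by $(\iota h)_{ab}=(h_a+ih_b)/\sqrt{2m}$. The *lift* of a real ReLU network $(V_1,\dots,V_D)$ of width $m$ is the $\mathbb C$ReLU network
$$(\iota V_1,\ \iota V_2\iota^*,\ \dots,\ \iota V_L\iota^*,\ V_D\iota^*).$$

**Theorem 3 ($\mathbb C$ReLU)** *Lifting preserves the function and the norm, and commutes with gradient descent. If $\operatorname{rank}V_L\ge2$, there is a smooth curve $\theta_\varepsilon$ through the lift $\theta_0$ along which the function on $\mathbb R^d$ is unchanged and*
$$\|\theta_\varepsilon\|^2=\|\theta_0\|^2-\frac{\varepsilon^2}{1-\varepsilon^2}\big(s_1(V_L)^2+s_2(V_L)^2\big).$$

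So for every loss the lift fails to be a local minimum, even if the real network is globally optimal among real networks. The next result shows, for smooth activations, that training does reach complex solutions.

**Theorem 4 ($\mathbb C$tanh and $\mathbb C$Sigmoid)** *Let $L=2$, $k\ge2$ and $\sigma_2=\mathrm{id}$. Let $\sigma=\sigma_1$ be real-analytic, with $\sigma'>0$ and $\sigma,\sigma',\sigma''$ bounded. Let $X$ have linearly independent columns and $\ell(F)=\frac12\|F-Y\|^2$. There is $c_0>0$ with the following property. If $Y$ has rank $k$, $\|Y\|\le c_0$, and $\lambda$ is small enough depending on $Y$, then w.h.p. gradient flow converges to a point with*
$$\|\Im K_1\|+\|\Im K_2\|\ge c.$$
*Here $c>0$, $c_0$ and the threshold for $\lambda$ do not depend on $n$. If $N=k$, then $W_2$ and $W_3$ have rank $\lceil k/2\rceil$ at that point, although $F$ has rank $k$.*

The proofs are in Appendices C and D.

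### 4.2 The limit of a deep linear network

Now let every $\sigma_l$ be the identity, and put $Z=W_D\cdots W_1$. We regard $\ell$ as a function of the learned map $\Re Z\in\mathbb R^{k\times d}$, and assume that it is nonnegative, convex and real-analytic. This covers regression, logistic classification and matrix completion.

**Theorem 5 (Rank halving)** *At every width, gradient flow converges, and almost surely its limit satisfies*
$$\operatorname{rank}W_l=\big\lceil\tfrac12\operatorname{rank}\Re Z\big\rceil\qquad\text{for all }l.$$

In a real network, every weight matrix has at least the rank of the learned map $M$, and weight decay induces the penalty $D\sum_js_j(M)^{2/D}$ [Dai et al., 2021]. In a complex network the singular values are paid for in pairs.

**Proposition 6** *For a real matrix $M$ and $2n\ge\operatorname{rank}M$,*
$$\min\{\|\theta\|^2:\Re Z=M\}=D\sum_{j\ge1}\big(s_{2j-1}(M)+s_{2j}(M)\big)^{2/D}.$$

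With two outputs, for example, the penalty is a power of the nuclear norm at every depth. Both results are proved in Appendix E.

### 4.3 The time of separation

Let $Z^{\mathbb R}(t)$ be the end-to-end matrix of the twin. On bounded time intervals, $Z(t)$ and $Z^{\mathbb R}(t)$ converge uniformly in probability to the same deterministic real curve $M(t)$ (Appendix F.2). Define
$$\Phi(Z)=\ell(\Re Z)+\tfrac{\lambda D}2\sum_js_j(Z)^{2/D},\qquad \tau_n(\delta)=\inf\{t:\|\Re Z(t)-Z^{\mathbb R}(t)\|\ge\delta\}.$$

**Assumption 7** *As $t\to\infty$, $M(t)$ converges to a matrix $M_*$ of rank $r\ge2$ that is a strict local minimizer of $\Phi$ among real matrices.*

Let $s_1\ge\dots\ge s_r$ be the nonzero singular values of $M_*$, and let $\varrho=(s_1/s_r)^{1/D}$. Let $G_\perp$ be the restriction of $\nabla\ell(M_*)$ to $\ker M_*$. Set
$$\mu=\max\Big\{\lambda\sum_{j=0}^{L-1}\varrho^{L-1-2j},\ \ s_1^{1-2/D}\|G_\perp\|_{\rm op}\Big\}-\lambda\ \ \ge\ (L-1)\lambda.\tag{1}$$

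**Theorem 8 (Sharp separation time)** *Under Assumption 7:*

1. *The twin follows the limit forever: $\sup_{t\ge0}\|Z^{\mathbb R}(t)-M(t)\|\to0$ in probability.*
2. *For every $\epsilon>0$ and all sufficiently small fixed $\delta>0$, w.h.p.*
$$(1-\epsilon)\frac{\log n}{2\mu}\le\tau_n(\delta)\le(1+\epsilon)\frac{\log n}{2\mu}.$$
3. *There is $c>0$ such that $\|\Re Z(\infty)-M_*\|\ge c$ almost surely, for every $n\ge2k$.*

**Corollary 9** *Let $\ell(M)=\frac12\|M-Y\|^2$ with $\operatorname{rank}Y\ge2$. For every $v>0$ and all sufficiently small $\lambda$, Assumption 7 holds, and hence so does Theorem 8. Here $G_\perp=0$, and $s_j$ is the larger root of $s+\lambda s^{2/D-1}=s_j(Y)$.*

The proofs are in Appendix F.

**Discussion about the rate.** The objective and the initial law are invariant under complex conjugation. The infinite-width trajectory keeps this symmetry, but it tends to a saddle whose unstable directions are purely imaginary. A finite network breaks the symmetry at order $n^{-1/2}$, and the discrepancy grows like $e^{\mu t}$. For two hidden layers, Corollary 9 gives $\mu=\lambda(\varrho+\varrho^{-1}-1)$.

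## 5 Related work

The closest work is Tan et al. [2022], whose equivalence concerns the kernel regime without weight decay. Theorem 2 follows their reduction of complex operations to real tensor programs, and uses the Master Theorem of Yang and Hu [2021]. Wu et al. [2023] compare the learning of single complex and real neurons. Kanazawa [2026] studies complex random features, and Kumar [2026] studies empirically when complex networks help.

That complex weights can turn minima into saddles was observed by Nitta [2013] for critical points inherited from smaller networks, and by Liu [2021] for shallow quadratic networks. Our mechanism is different: it needs depth, and it destabilizes even global real minima. Real parts of low-rank complex matrices are used as a modelling device by Trouillon et al. [2016].

For linear networks we use the balancedness identities of Arora et al. [2018]. Chizat et al. [2024] describe the infinite-width limit of real linear networks and its convergence without weight decay. Logarithmic exit times from saddles go back to Kifer [1981] in fixed dimension. Our upper bound adapts the two-trajectory argument of Jin et al. [2017]. Since our dimension grows like $n^2$, the sharp constant also needs estimates that are uniform in $n$.

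## 6 Conclusion

On real data, a wide complex network with smooth split activations first behaves like a real one, even while it learns features. Under weight decay this state can be temporary, and ordinary real-valued backpropagation then finds complex solutions.

The sharp time is proved only for linear networks. Theorem 3 concerns the landscape rather than the trajectory. Theorem 4 needs a linear second hidden layer and concerns gradient flow, whereas Theorem 2 treats discrete steps. The separation time of fully nonlinear networks remains open.

## A Basic facts about the flow

Constants never depend on $n$. Put $\|\theta\|_{\rm op}=\max_l\|W_l\|_{\rm op}$ and $\mathcal K=\{\|\theta\|_{\rm op}\le3\sqrt v\}$. By the standard norm bound for Gaussian matrices, $\theta(0)\in\mathcal K$ w.h.p. Write $G=\nabla\ell$, which is a real matrix, and $\nabla_{W_l}\mathcal L=g_l+\lambda W_l$.

**Fact A.10** *The gradient flow of a coercive real-analytic function converges to a critical point. For Lebesgue-almost every initial point, the Hessian at the limit is positive semidefinite.*

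The first claim is due to Łojasiewicz [1984]. For the second, apply to the time-one map the following theorem of Lee et al. [2019]: under a $C^1$ map with everywhere invertible derivative, only a null set converges to fixed points having an eigenvalue of modulus greater than one.

**Lemma A.11** *Let $\sigma_1$ be smooth, $\sigma_2=\dots=\sigma_L=\mathrm{id}$ and $\theta(0)\in2\mathcal K$. Whenever $\sigma_l=\mathrm{id}$, the matrix $W_{l+1}^*W_{l+1}-W_lW_l^*$ equals $e^{-2\lambda t}$ times its initial value. Moreover $\mathcal E=\ell+\frac\lambda2(\|W_1\|^2+L\|W_D\|^2)$ satisfies*
$$\mathcal E(t)\le\mathcal E(T)+C\lambda e^{-2\lambda T}\qquad(t\ge T),$$
*with $C$ independent of $\lambda$.*

**Proof** The first claim follows from $W_{l+1}^*g_{l+1}=g_lW_l^*$. Weyl's inequality then gives
$$|s_j(W_l)^2-s_j(W_D)^2|\le Ce^{-2\lambda t}\tag{2}$$
for $l\ge2$, and also for $l=1$ in a linear network. We have $\mathcal E=\mathcal L-\frac\lambda2\sum_{l=2}^L(\|W_l\|^2-\|W_D\|^2)$, so
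$$\dot{\mathcal E}=-\|\nabla\mathcal L\|^2+\lambda^2\sum_{l=2}^L(\|W_l\|^2-\|W_D\|^2).$$
For $l\ge2$, $g_l$ has rank at most $k$. Thus $\|g_l+\lambda W_l\|^2\ge\lambda^2\sum_{j>k}s_j(W_l)^2$ by Eckart–Young. With (2), this gives $\dot{\mathcal E}\le C\lambda^2e^{-2\lambda t}$. ∎

A linear network is *balanced* if $W_{l+1}^*W_{l+1}=W_lW_l^*$ for all $l$. The first claim of the lemma holds for any initial point, so critical points are balanced. Starting from a compact SVD of $W_1$ and proceeding layer by layer, a balanced network has the form
$$W_l=U_l\Sigma^{1/D}U_{l-1}^*,\qquad Z=U_D\Sigma U_0^*,\tag{3}$$
where each $U_l$ has orthonormal columns. Any compact SVD of $Z$ may be used, because two of them differ by a unitary commuting with $\Sigma$. Hence $Z$ determines a balanced network up to unitary changes of the hidden bases.

Finally, the Schatten–Hölder and AM–GM inequalities give
$$\|\theta\|^2\ge D\sum_js_j(Z)^{2/D},\tag{4}$$
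with equality at balanced points.

## B Proof of Theorem 2: Equivalence under feature learning

**The Master Theorem** [Yang and Hu, 2021]. Consider a finite program built from vectors with i.i.d. Gaussian coordinates and independent $n\times n$ matrices $A$ with i.i.d. $\mathcal N(0,v_A/n)$ entries. It may multiply by $A$ or $A^\top$, and apply coordinatewise pseudo-Lipschitz maps of vectors and scalars. It may form scalars as coordinate averages or as continuous functions of earlier scalars. Then every scalar converges almost surely, and its limit is computed as follows.

Each vector $x$ is represented by a random variable $\xi^x$. Coordinatewise maps act on these variables, with scalars replaced by their limits, and averages become expectations. Products are represented by
$$\xi^{Ax}=\hat\xi^{Ax}+v_A\sum_y\xi^y\,\mathbb E\frac{\partial\xi^x}{\partial\hat\xi^{A^\top y}},\tag{5}$$
where the sum is over earlier products $A^\top y$. The hatted variables are centered and jointly Gaussian, with $\mathbb E\hat\xi^{Ax}\hat\xi^{Ax'}=v_A\mathbb E\xi^x\xi^{x'}$. Families belonging to different matrices are independent of each other and of the initial vectors, with $A$ and $A^\top$ counted as different.

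**The program.** Multiply all hidden vectors by $\sqrt{2n}$, so that inner products become $(x,x')=x^*x'/(2n)$. After $t$ steps of size $\eta$, $W_l$ is $(1-\eta\lambda)^tW_l(0)$ plus a real combination of earlier outer products of a backward and a forward vector.

The initial vectors are the columns of $W_1(0)$ and $W_D(0)^*$. Since the inputs and $G$ are real, both networks apply to them the same sequence of operations of three kinds:

1. maps applied separately to each real coordinate, including the gating $(\delta,u)\mapsto\delta\,\sigma_l'(u)$;
2. linear combinations whose coefficients are continuous functions of inner products, and are real when those inner products are real;
3. multiplication by an initial hidden-to-hidden matrix $W$ or by $W^*$.

**The induction.** In the twin, write $\xi^x=\Psi_x(\omega)$, where $\omega$ lists the Gaussian variables introduced so far. In the complex network, write $x=x^1+ix^2$. We claim that $\xi^{x^a}=\Psi_x(\omega^a)$, where $\omega^1,\omega^2$ are independent copies of $\omega$.

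This holds for the initial vectors and is preserved by operation 1. It implies
$$\Re(x,x')\to\mathbb E\xi^x\xi^{x'},\qquad \Im(x,x')\to\tfrac12\big(\mathbb E\xi^x\,\mathbb E\xi^{x'}-\mathbb E\xi^x\,\mathbb E\xi^{x'}\big)=0,\tag{6}$$
so it is preserved by operation 2.

For operation 3, write $W=A+iB$, so that $v_A=v_B=v/2$. Append to $(\omega^1,\omega^2)$ the pair
$$\big(\hat\xi^{Ax^1}-\hat\xi^{Bx^2},\ \hat\xi^{Ax^2}+\hat\xi^{Bx^1}\big)\quad\text{for }Wx,$$
$$\big(\hat\xi^{A^\top y^1}+\hat\xi^{B^\top y^2},\ \hat\xi^{A^\top y^2}-\hat\xi^{B^\top y^1}\big)\quad\text{for }W^*y.$$
Within either copy, the variables for $Wx$ and $Wx'$ have covariance $v\,\mathbb E\xi^x\xi^{x'}$, as in the twin. Across the copies the covariance vanishes, as in (6).

Let $c_y$ be the expected derivative of $\Psi_x$ with respect to the variable for $W^*y$, and put $\zeta^a=\frac v2\sum_yc_y\xi^{y^a}$. The corrections in (5) for $Ax^1,Bx^2,Ax^2,Bx^1$ are $\zeta^1,-\zeta^1,\zeta^2,\zeta^2$. So part $a$ of $Wx$ has correction $2\zeta^a$, which is the twin's correction evaluated on $\omega^a$. For $W^*$, replace $(A,B)$ by $(A^\top,-B^\top)$.

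This proves the claim, and (6) gives the theorem. It also covers inner products of vectors obtained by propagating fixed real vectors backward from the output. ∎

## C Proof of Theorem 3: $\mathbb C$ReLU networks

For a small real antisymmetric $m\times m$ matrix $\Omega$, define
$$p_{ab}=\tfrac12(1/m+\Omega_{ab}),\qquad(\iota_\Omega h)_{ab}=\sqrt{p_{ab}}\,(h_a+ih_b).$$
Since $\sum_b(p_{ab}+p_{ba})=1$ and $p_{ab}-p_{ba}=\Omega_{ab}$, we have $\iota_\Omega^*\iota_\Omega=I+i\Omega$. For real $h$, homogeneity gives $\mathbb C\mathrm{ReLU}(\iota_\Omega h)=\iota_\Omega\mathrm{ReLU}(h)$.

Given $\Omega_1,\dots,\Omega_L$, write $\iota_l=\iota_{\Omega_l}$ and set
$$W_1=\iota_1V_1,\qquad W_l=\iota_lV_l(I+i\Omega_{l-1})^{-1}\iota_{l-1}^*\quad(2\le l\le L),\qquad W_D=V_D\iota_L^*.$$
By induction, the features in layer $l$ are $\iota_lh_l$, where $h_l$ are the real features. The output is $\Re\,V_D(I+i\Omega_L)h_L=V_Dh_L$. Also $\|W_1\|=\|V_1\|$, $\|W_D\|=\|V_D\|$, and
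$$\|W_l\|^2=\operatorname{tr}\big[V_l^\top(I+i\Omega_l)V_l(I+i\Omega_{l-1})^{-1}\big].$$
This equals $\|V_l\|^2$ whenever $\Omega_{l-1}=0$.

Taking all $\Omega_l=0$ gives the lift. There the backward vectors are also $\iota$ times the real ones, because split gating commutes with $\iota$. So the gradient at the lift is the lift of the gradient.

Now let $(s_j,u_j,w_j)$, $j=1,2$, be the top singular triples of $V_L$, with $V_Lw_j=s_ju_j$. Take $\Omega_l=0$ for $l\le L-2$, and
$$\Omega_{L-1}=\varepsilon(w_1w_2^\top-w_2w_1^\top),\qquad\Omega_L=\varepsilon\beta(u_1u_2^\top-u_2u_1^\top).$$
Only $\|W_L\|^2$ changes. On the span of $w_1,w_2$ we have $(I+i\Omega_{L-1})^{-1}=(I-i\Omega_{L-1})/(1-\varepsilon^2)$. So $s_1^2+s_2^2$ is replaced by
$$\frac{s_1^2+s_2^2-2\varepsilon^2\beta s_1s_2}{1-\varepsilon^2}.$$
Choosing $\beta=(s_1^2+s_2^2)/(s_1s_2)$ gives the formula. ∎

## D Proof of Theorem 4: $\mathbb C$tanh and $\mathbb C$Sigmoid networks

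Write $H=H_1$ and $G=F-Y$.

**The network fits the labels.** At initialization, $F\to0$, $W_3W_3^*\to vI$, and $K_1\to(\mathbb E\,\sigma(\omega_i)\sigma(\omega_j))_{ij}$ with $\omega\sim\mathcal N(0,vX^\top X)$. The last matrix is positive definite, because $\omega$ has full support and $\sigma$ is not constant.

So w.h.p. $s_k(W_3)$ and $s_N(H)$ are bounded below on an operator-norm ball of fixed radius around $\theta(0)$. On this ball $\|g_2\|=\|W_3^*GH^*\|\ge c\|G\|$, while $\|g\|$ and $|\langle g,\theta\rangle|$ are at most $C\|G\|$. Hence
$$\tfrac d{dt}\|G\|\le-c\|G\|+C\lambda,\qquad\|\dot\theta\|_{\rm op}\le C(\|G\|+\lambda).$$
If $c_0$ and $\lambda$ are small, the flow stays in the ball until time $T=\lambda^{-1/2}$, and $\mathcal E(T)\le C\lambda$. By Lemma A.11, $\mathcal E\le C\lambda$ from then on.

By Fact A.10, the flow converges, almost surely to a point with positive semidefinite Hessian. At this point $\|W_1\|$, $\|W_2\|=\|W_3\|$ and $\|G\|$ are bounded, and $s_k(F)\ge s_k(Y)/2$ for small $\lambda$. From here on, constants may depend on $\lambda$ and $Y$.

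**The limit point.** Balancedness gives $W_3=U\Sigma^{1/2}R^*$ and $W_2=R\Sigma^{1/2}Q^*$, with $\Sigma$ positive diagonal and $U,R,Q$ having orthonormal columns. Stationarity reads
$$GH^*Q=-\lambda U,\qquad HG^\top U=-\lambda Q.\tag{7}$$
Let $E=\operatorname{range}U$. The columns of $F$ lie in $E+\bar E$, so $E+\bar E=\mathbb C^k$.

**Case 1: $\dim(E\cap\bar E)\le1$.** Then $\dim E=\lceil k/2\rceil<k$. So $K_2$ has rank less than $k$, and $s_k(\Re K_2)\le\|\Im K_2\|$. Since $F^\top F\preceq\|W_3\|^2\Re K_2$, we get $\|\Im K_2\|\ge s_k(F)^2/\|W_3\|^2\ge c$.

**Case 2: $E$ contains real orthonormal vectors $u_1,u_2$.** The entries of $H$ are $O(n^{-1/2})$, because $\sigma$ is bounded. By $\lambda W_2=-W_3^*GH^*$, so are the entries of $W_2^*W_3^*G$. By stationarity in $W_1$, so are those of $W_1X$.

Two things follow. First, the $W_1$-block of the Hessian has bounded norm, as the scaled activation has second derivative $O(\sqrt n)$. Second, $\sigma'\ge c$ at all pre-activations. Since $X$ has independent columns, every velocity $\dot H$ is therefore produced by some $\dot W_1$ with $\|\dot W_1\|\le C\|\dot H\|$.

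Put $J=u_1u_2^\top-u_2u_1^\top$. Replace $\Sigma$ by the Hermitian matrix $\Sigma+i\varepsilon U^*JU$ in $W_2$ and $W_3$, which preserves their norms. Also replace $W_1$ by $W_1+t\dot W_1$, and call the resulting features $H_t$. By (7), the output becomes
$$\Re(W_3W_2H_t)+\varepsilon\lambda^{-1}JG\,\Im(H^*H_t).$$
Let $P=\lambda^{-1}JG\,\Im K_1$ and $\Xi=HG^\top J^\top G$, and choose $\dot H=i\Xi$. At $\varepsilon=t=0$,
$$\mathcal L_{\varepsilon\varepsilon}=\|P\|^2,\qquad\mathcal L_{tt}\le C,\qquad\mathcal L_{\varepsilon t}=\langle P,\Re(W_3W_2\dot H)\rangle+\lambda^{-1}\|\Xi\|^2.$$
By (7), $HG^\top$ is $\lambda$ times an isometry on $E$. Thus $\|\Xi\|\ge\lambda\|G^\top u_1\|\ge\lambda^2/\|H\|\ge c$. The inequality $\mathcal L_{\varepsilon t}^2\le\mathcal L_{\varepsilon\varepsilon}\mathcal L_{tt}$ now forces $\|P\|\ge c$, and so $\|\Im K_1\|\ge c$.

**The case $N=k$.** By (7), the range of $G$ contains $E+\bar E$, so $G$ is invertible. In Case 2, (7) also gives $GK_1G^\top u_a=\lambda^2u_a$. Taking imaginary parts yields $PG^\top=0$, so $P=0$, a contradiction. Hence Case 1 holds. ∎

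## E Proofs of Theorem 5 and Proposition 6: Rank halving

**Critical points.** Write a critical point as in (3), and put $\Gamma=\lambda\Sigma^{2/D-1}$. Stationarity in $W_D$ and $W_1$ gives
$$GU_0=-U_D\Gamma,\qquad G^\top U_D=-U_0\Gamma.\tag{8}$$
So $E=\operatorname{range}U_0$ is invariant under $G^\top G$ and orthogonal to $\ker G$. Because $D\ge3$, $\Gamma$ determines $\Sigma$. Define $q(\gamma^2)=\gamma^{-1}(\lambda/\gamma)^{D/(D-2)}$ for $\gamma>0$, and $q(0)=0$. With $\Pi_E$ the orthogonal projection onto $E$,
$$Z=R_G\Pi_E,\qquad R_G=-G\,q(G^\top G).\tag{9}$$
The matrix $R_G$ is real and is injective on $(\ker G)^\perp$.

**Proof of Theorem 5** Since $2\Re\Pi_E=\Pi_E+\Pi_{\bar E}$, equation (9) gives
$$\operatorname{rank}\Re Z=\dim(E+\bar E)=2\dim E-\dim(E\cap\bar E).$$
Each $W_l$ has rank $\dim E$. By Fact A.10, it suffices to find negative curvature when $\dim(E\cap\bar E)\ge2$.

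In that case $E$ contains two real orthonormal eigenvectors of $G^\top G$. By (9) they are right singular vectors of $Z$ with real left singular vectors. Put these first in (3), with singular values $a,b$. In every layer, replace $\Sigma$ by the Hermitian matrix $\Sigma_\varepsilon=\Sigma+i\varepsilon(e_1e_2^\top-e_2e_1^\top)$.

This leaves $\Re Z$ unchanged. The eigenvalues $a,b$ become $\frac{a+b}2\pm\sqrt{(a-b)^2/4+\varepsilon^2}$. With $p=2/D<1$, the squared norm $D\operatorname{tr}\Sigma_\varepsilon^p$ changes by
$$2\varepsilon^2\,\frac{a^{p-1}-b^{p-1}}{a-b}+O(\varepsilon^4),$$
where the quotient is a derivative if $a=b$. The quotient is negative. Since the point is critical, its Hessian has a negative eigenvalue. ∎

**Lemma E.12** *If two critical points have the same $\Re Z$, and $Z$ is real for one of them, then they have the same $Z$.*

**Proof** They have the same $G$. By (9), $\Re\Pi_E=\Pi_{E'}$, where $E'$ belongs to the real one. Then $\|\Pi_E\|^2=\operatorname{tr}\Pi_E=\operatorname{tr}\Pi_{E'}=\|\Re\Pi_E\|^2$, so $\Im\Pi_E=0$. ∎

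**Proof of Proposition 6** Put $t_j=s_{2j-1}(M)+s_{2j}(M)$. By (4), we must show that the minimum of $\sum_js_j(Z)^p$ subject to $\Re Z=M$ is $\sum_jt_j^p$. The value is attained, in the singular bases of $M$, by the rank-one blocks
$$\begin{pmatrix}a&i\sqrt{ab}\\-i\sqrt{ab}&b\end{pmatrix},\qquad(a,b)=(s_{2j-1}(M),s_{2j}(M)).$$
Conversely, let $Z_m$ be a best rank-$m$ approximation of $Z$. Taking real parts does not increase the nuclear norm, and $\operatorname{rank}\Re Z_m\le2m$. Hence
$$\sum_{j>m}s_j(Z)=\|Z-Z_m\|_*\ge\|M-\Re Z_m\|_*\ge\sum_{j>m}t_j.$$
For a decreasing sequence, $\sum_j\min(s_j,u)=\min_{m\ge0}(mu+\sum_{j>m}s_j)$. So $\sum_j\min(s_j(Z),u)\ge\sum_j\min(t_j,u)$ for all $u>0$. Integrating against $u^{p-2}du$ gives the claim. ∎

## F Proofs of Theorem 8 and Corollary 9: The separation time

Assume $n\ge2k$, and let $\mathcal C$ be the set of balanced points with $Z=M_*$. By (4), a real point of $\mathcal C$ is a local minimum of $\mathcal L$ among real weights. The gradient at real weights is real, so this point is critical. By unitary invariance, every point of $\mathcal C$ is critical.

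### F.1 The Hessian

**Lemma F.13** *On $\mathcal C$, the smallest eigenvalue of $\nabla^2\mathcal L$ is $-\mu$. The negative eigenvalues form a finite set independent of $n$.*

**Proof** Put $a_j=s_j^{1/D}$ and $A=\operatorname{diag}(a_1,\dots,a_r)$. By (8), we may choose bases, real at the input and output, in which
$$W_l=\operatorname{diag}(A,0),\qquad G=\operatorname{diag}(-\lambda A^{2-D},G_\perp).$$
Conjugation symmetry decouples real from imaginary perturbations. The Hessian is nonnegative on real ones, by local minimality. For an imaginary perturbation $iS$, the first-order change of $\Re Z$ vanishes. Expanding the product to second order, with superscripts denoting blocks, gives the quadratic form
$$\lambda\|S\|^2+2\lambda\sum_{l'>l}\sum_{i,j\le r}\Big(\frac{a_j}{a_i}\Big)^{l'-l-1}(S_{l'})_{ij}(S_l)_{ji}+2\lambda\sum_{l=1}^L\operatorname{tr}(S_{l+1}^{12}S_l^{21})-2\langle G_\perp,S_D^{21}A^{D-2}S_1^{12}\rangle.$$
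The last three terms involve disjoint variables, so we treat each with its share of $\lambda\|S\|^2$. The trace term gives a sum of squares. So does each diagonal index $i=j$, which gives $\lambda(\sum_l(S_l)_{ii})^2$. The last term, when present, has smallest eigenvalue $\lambda-a_1^{D-2}\|G_\perp\|_{\rm op}$.

For a pair $i\ne j$, put $x_l=(S_l)_{ij}$, $y_l=(S_l)_{ji}$ and $\rho=a_j/a_i$. The form is $\lambda(\|x\|^2+\|y\|^2+2x^\top\Lambda y)$, where $\Lambda$ is the $D\times D$ matrix with zero diagonal and
$$\Lambda_{ab}=\rho^{a-b-1}\ \ (a>b),\qquad\Lambda_{ab}=\rho^{a-b+1}\ \ (a<b).$$
Its smallest eigenvalue is $\lambda(1-\|\Lambda\|_{\rm op})$. For $1\le l\le L$, direct substitution gives
$$\Lambda(e_l-\rho e_{l+1})=-(\rho e_l-e_{l+1}),\qquad\Lambda^\top(\rho e_l-e_{l+1})=-(e_l-\rho e_{l+1}).$$
So $L$ singular values of $\Lambda$ equal one. The square of the remaining one is
$$\|\Lambda\|^2-L=L+\sum_{m=1}^{L-1}(L-m)(\rho^{2m}+\rho^{-2m})=\Big(\sum_{m=0}^{L-1}\rho^{L-1-2m}\Big)^2.$$
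This increases with $|\log\rho|$, which gives (1). None of the blocks with negative eigenvalues depends on $n$. ∎

### F.2 Estimates uniform in the width

By convexity, $\frac d{dt}\|W_D\|^2\le2\ell(0)-2\lambda\|W_D\|^2$. With (2), trajectories starting in $2\mathcal K$ are bounded in operator norm, uniformly in $n$ and $t$.

The matrix $Z$ has fixed size and is multilinear in the weights. So, on sets bounded in operator norm, $\|\nabla\mathcal L\|_{\rm op}$ and $\|\nabla^2\mathcal L\|_{\rm op}$ are bounded, and
$$\|Z-Z'\|+\|\nabla\mathcal L(\theta)-\nabla\mathcal L(\theta')\|_{\rm op}+\|\nabla^2\mathcal L(\theta)-\nabla^2\mathcal L(\theta')\|_{\rm op}\le C\|\theta-\theta'\|_{\rm op}.\tag{10}$$
Here the Hessian acts on parameter space with the Frobenius norm.

In particular, gradient descent with step $\eta$ approximates the flow on bounded intervals within $O(\eta)$, uniformly in $n$. Theorem 2 therefore yields the common limit $M(t)$. It also yields deterministic limits $P_l(t)$ of $W_{<l}^*W_{<l}$ and $Q_l(t)$ of $W_{>l}W_{>l}^*$, where $W_{<l}=W_{l-1}\cdots W_1$ and $W_{>l}=W_D\cdots W_{l+1}$.

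**Lemma F.14** *The following hold uniformly over $n$ and $\theta(0)\in\mathcal K$. Distances to $\mathcal C$ are in operator norm.*

*(a) $\sup_{t\ge T}\Phi(Z(t))\le\Phi(Z(T))+o(1)$ as $T\to\infty$. This also holds for the twin.*

*(b) For each $\varepsilon>0$ there are $\delta,T$ such that $t\ge T$ and $\|Z(t)-M_*\|\le\delta$ imply $\operatorname{dist}(\theta(t),\mathcal C)\le\varepsilon$.*

*(c) For each $\varepsilon>0$ there are $\delta$ and $T\ge b$ such that the same conclusion holds if $t\ge T$ and $\|\Re Z-M_*\|\le\delta$ throughout $[t-b,t+b]$.*

**Proof** Take any trajectories $\theta_m$, of any widths, and times $t_m\to\infty$. By (2), truncating each matrix of $\theta_m(t_m)$ to rank $k$ changes it by $o(1)$ in operator norm. The truncated matrices use at most $2k$ dimensions in each hidden layer. Change the hidden bases and pass to a subsequence. Then $\theta_m(t_m)$ is within $o(1)$ of a fixed point $\theta_\infty$ of width $2k$, padded with zeros. By Lemma A.11, $\theta_\infty$ is balanced.

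This compactness proves (b). It also shows that $\mathcal E(t)-\Phi(Z(t))\to0$ uniformly, since the two agree at balanced points. So (a) follows from Lemma A.11.

Suppose (c) fails, and take counterexamples with $\delta_m\to0$ and $b_m\to\infty$. By (10), the shifted trajectories $\theta_m(t_m+\cdot)$ converge on bounded intervals to the flow through $\theta_\infty$. This flow is bounded, is defined on all of $\mathbb R$, and has $\Re Z\equiv M_*$. Its limit points as $t\to\pm\infty$ are critical, so they lie in $\mathcal C$ by Lemma E.12. They have equal values of $\mathcal L$, so the flow is constant and $\theta_\infty\in\mathcal C$. This is a contradiction. ∎

### F.3 Part 1 and the lower bound

Fix $\beta\in(0,1)$. By Lemma F.13, Lemma F.14(b) and (10), for all small $\delta_1$ and large $T$,
$$t\ge T,\quad\|Z(t)-M_*\|\le2\delta_1\quad\Longrightarrow\quad\nabla^2\mathcal L(\theta(t))\succeq-(\mu+\beta)I.\tag{11}$$
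By strict local minimality and continuity, there is $\kappa>0$ such that $\Phi(Z)\ge\Phi(M_*)+\kappa$ whenever $\|Z-M_*\|=\delta_1$ and $\|\Im Z\|\le\kappa$.

Enlarge $T$, using Assumption 7 and Lemma F.14(a). Then w.h.p. $\|Z(T)-M_*\|<\delta_1$ and $\Phi(Z(t))<\Phi(M_*)+\kappa$ for all $t\ge T$, for both networks. So a first exit from the $\delta_1$-ball after time $T$ requires $\|\Im Z\|>\kappa$. The twin never exits. Since $\delta_1$ is arbitrarily small, part 1 follows.

Let $\chi$ be a Lipschitz cutoff equal to $1$ on $[0,\delta_1]$ and to $0$ on $[3\delta_1/2,\infty)$. For $t\ge T$, consider the function of the initial point
$$\Psi_t=\chi\Big(\max_{T\le t'\le t}\|Z(t')-M_*\|\Big)\,\Im Z(t).$$
Where the maximum is below $2\delta_1$, the variational equation and (11) bound the derivative of the flow up to time $t$ by $Ce^{(\mu+\beta)t}$. Elsewhere $\Psi_t$ vanishes locally. Since $\mathcal K$ is convex, $\Psi_t$ is $Ce^{(\mu+\beta)t}$-Lipschitz on $\mathcal K$ in Frobenius norm.

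Moreover, $\Psi_t$ is odd under conjugation. Extend each entry to the whole parameter space with the same Lipschitz constant, and take the odd part of the extension, which has mean zero. Gaussian concentration gives
$$\mathbb P\big(\theta(0)\in\mathcal K,\ \|\Psi_t\|>\kappa/2\big)\le C\exp\big(-cn\,e^{-2(\mu+\beta)t}\big).$$
For $t\le t_-=\frac{(1-\beta)\log n}{2(\mu+\beta)}$, this is at most $Ce^{-cn^\beta}$.

Take a grid on $[T,t_-]$ whose fixed mesh is so small that $Z$ moves by less than $\kappa/2$ in one step. By a union bound, w.h.p. $\|\Psi_t\|\le\kappa/2$ at all $O(\log n)$ grid points. Before a first exit we have $\Psi_t=\Im Z(t)$. An exit before $t_-$ would thus have $\|\Im Z\|\le\kappa$, which is impossible.

Choosing $2\delta_1<\delta$, and using convergence on $[0,T]$, we obtain $\tau_n(\delta)\ge t_-$ w.h.p. for every $\delta>0$.

### F.4 The upper bound

Fix a small $\beta>0$ such that $\nu=\mu-\beta$ is positive and $-\nu$ is not an eigenvalue of the Hessian on $\mathcal C$. By Lemma F.13, the distance from $-\nu$ to that spectrum is at least some $\gamma>0$ independent of $n$. Choose $\varepsilon$ small in terms of $\beta$, $\nu$ and $\gamma$. Then take $\delta,b,T$ from Lemma F.14(c), with $T$ so large that $\|M(t)-M_*\|\le\delta/3$ for $t\ge T-b$.

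Let $\mathcal S_t$ be the set of initial points whose trajectories stay within $\varepsilon$ of $\mathcal C$ on $[T,t]$. By part 1, outside an event of vanishing probability, $\tau_n(\delta/3)>t+b$ implies $\theta(0)\in\mathcal S_t$. We show that $\mathcal S_t$ is thin.

**Two trajectories.** Take distinct trajectories $\theta,\tilde\theta$ starting in $\mathcal S_t$, and put $w=\theta-\tilde\theta$. Then $\dot w=-\mathcal Hw$, where $\mathcal H$ is the average Hessian on the segment between them. Define
$$\alpha=-\frac{\langle w,\mathcal Hw\rangle}{\|w\|^2}=\frac d{dt}\log\|w\|.$$
We claim that
$$\alpha(T)>\nu\quad\Longrightarrow\quad\|w(T)\|\le Ce^{-\nu(t-T)}.\tag{12}$$

Consider a time in $[T,t]$ at which $\alpha\ge\nu$. In layer $l$, let $\Pi$ project onto the sum of the ranges of $g_l(\theta)$ and $g_l(\tilde\theta)$, which has dimension at most $2k$. Then
$$\langle\Pi w,\nabla\mathcal L(\theta)-\nabla\mathcal L(\tilde\theta)\rangle=\langle w,g(\theta)-g(\tilde\theta)\rangle+\lambda\|\Pi w\|^2\le\langle w,\mathcal Hw\rangle\le-\nu\|w\|^2.$$
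Both gradients have operator norm at most $C\varepsilon$, so the left side is at least $-C\varepsilon\|w\|$. Hence $\|w\|\le C\varepsilon$.

By (10), $\mathcal H$ is then within $C\varepsilon$ of a Hessian on $\mathcal C$, and $\|\dot{\mathcal H}\|_{\rm op}\le C\varepsilon$. If $\alpha=\nu$ at this time, then
$$\dot\alpha=\frac{2\|(\mathcal H+\alpha)w\|^2-\langle w,\dot{\mathcal H}w\rangle}{\|w\|^2}\ge2(\gamma-C\varepsilon)^2-C\varepsilon>0.$$
So $\alpha$ cannot descend to $\nu$. Therefore $\|w(T)\|e^{\nu(t-T)}\le\|w(t)\|\le C\varepsilon$, which proves (12).

**An unstable Gaussian coordinate.** Split $\theta(0)=\theta'+\theta''$ into independent centered isotropic Gaussians, where $\theta''$ carries a small fixed fraction $\zeta^2$ of the variance. Let $\mathcal B$ be the operator-norm ball of radius $3\sqrt v\,\zeta$ around $\theta'$. With high probability, $\theta'\in\mathcal K$ and $\theta(0)\in\mathcal B$. Condition on $\theta'\in\mathcal K$.

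Let $\mathcal J$ be the derivative of the time-$T$ flow at $\theta'$. By (10) and Grönwall's inequality, $\|\mathcal J^{\pm1}\|_{\rm op}\le C_T$. On $\mathcal B$, the time-$T$ flow and its derivative vary by at most $C_T\zeta$ in operator norm. Choose a unit vector $e$ such that $\mathcal Je$ is a lowest eigenvector of $\nabla^2\mathcal L(\theta'(T))$.

Suppose two points of $\mathcal S_t\cap\mathcal B$ differ by $ae$ with $a\ne0$. Then
$$w(T)=a\big(\mathcal Je+O(C_T\zeta)\big),\qquad\mathcal H(T)=\nabla^2\mathcal L(\theta'(T))+O(C_T\zeta),$$
and $\theta'(T)$ is within $\varepsilon+C_T\zeta$ of $\mathcal C$. So $\alpha(T)\ge\mu-C\varepsilon-C_T\zeta>\nu$, provided $\zeta$ is chosen small after $T$. By (12), $|a|\le C_Te^{-\nu t}$.

Thus every line parallel to $e$ meets $\mathcal S_t\cap\mathcal B$ in a set of diameter at most $C_Te^{-\nu t}$. The coordinate of $\theta''$ along $e$ is independent of its other coordinates and has density $O(\sqrt n/\zeta)$. Hence
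$$\mathbb P(\theta(0)\in\mathcal S_t)\le C\sqrt n\,e^{-\nu t}+o(1).$$
This tends to zero for $t=\frac{(1+\beta)\log n}{2(\mu-\beta)}$. Since $\beta$ is arbitrarily small and $\tau_n$ is monotone in $\delta$, part 2 follows.

### F.5 Part 3

If part 3 failed, Fact A.10 would give critical points with positive semidefinite Hessians and $\Re Z\to M_*$. They are balanced and satisfy $\lambda\|W_D\|^2\le\ell(0)$. By (3), we may view them in width $2k$ and pass to a convergent subsequence. The limit is critical, has a positive semidefinite Hessian, and lies in $\mathcal C$ by Lemma E.12. This contradicts Lemma F.13. ∎

### F.6 Proof of Corollary 9

By orthogonal invariance, take $Y$ diagonal with nonzero entries $y_1\ge\dots\ge y_r>0$.

**The minimizer.** For small $\lambda$, the function $\frac12(s-y_j)^2+\frac{\lambda D}2s^{2/D}$ has the unique minimizer $s_j$ on $[0,\infty)$. By von Neumann's trace inequality and its equality case, $M_*=\operatorname{diag}(s_1,\dots,s_r,0)$ is the unique global minimizer of $\Phi$ among real matrices. Clearly $G_\perp=0$. It remains to show that $M(t)\to M_*$.

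**Decoupling.** The objective and the initial law are invariant under a simultaneous sign change of input $j$ and output $j$, for $j\le r$. They are also invariant under a sign change of any other input or output coordinate. So the deterministic limits $P_l,Q_l$ are diagonal, and $M=\operatorname{diag}(m_1,\dots,m_r,0)$. The equation for $Z$ becomes
$$\dot m_j=\kappa_j(t)(y_j-m_j)-D\lambda m_j,\qquad\kappa_j=\sum_l(Q_l)_{jj}(P_l)_{jj},\qquad m_j(0)=0.$$

**Fitting.** First let $\lambda=0$. Then $\|W_D\|^2\le C(1+t)$, so the limits still exist on bounded intervals. Since $\kappa_j(0)>0$, $m_j$ is positive and increasing for $t>0$. Cauchy–Schwarz gives $\kappa_j\ge(P_D)_{jj}\ge m_j^2/(C(1+t))$. Hence $\int_0^\infty\kappa_j=\infty$ and $m_j\to y_j$.

Choose $T_0$ at which the loss of this trajectory is below $y_r^2/16$. On $[0,T_0]$ the flow depends continuously on $\lambda$, uniformly in $n$. By Lemma A.11, for small $\lambda>0$ the loss stays below $y_r^2/8$ after $T_0$. So $m_j(t)\in[y_j/2,3y_j/2]$ for all $t\ge T_0$.

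**Convergence.** At a balanced point, $W_{<l}^*W_{<l}=(Z^*Z)^{(l-1)/D}$ and $W_{>l}W_{>l}^*=(ZZ^*)^{(D-l)/D}$. The compactness in the proof of Lemma F.14 therefore gives $\kappa_j-Dm_j^{2-2/D}\to0$. Thus
$$\dot m_j=Dm_j^{2-2/D}\big(y_j-m_j-\lambda m_j^{2/D-1}\big)+o(1).$$
For small $\lambda$, the bracket is strictly decreasing on $[y_j/2,3y_j/2]$ and vanishes at $s_j$. Hence $m_j\to s_j$. ∎
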